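**ON THE RATE OF NEAR SELFOPTIMIZATION FOR MULTIARMED BANDIT PROBLEMS WITH CONTROLLED GAUSSIAN ARMS**

Claude

*Autonomous unpublished manuscript*

*Abstract.* Each of $N$ arms is a controlled Markov chain in $\mathbb R^d$ with bounded drift, standard Gaussian noise and $A<\infty$ control values. A family of $r$ $\varepsilon$-optimal control functions is given. After $n$ steps of learning per arm, the expected average cost can be brought within $(1+o(1))\varepsilon+n^{-1/2}$ of the optimum, up to logarithmic factors in the second term, uniformly in $d$. An example, of dimension polynomial in $Nn$, shows that $1+o(1)$ cannot be replaced by $1$. For small $\varepsilon$ and $r\ge A^5$, the minimax excess over the best arm and function of the family is $(\min(r,A^k)/n)^{1/2}$, where $k^k\approx\max(4,\varepsilon^2n)$, up to logarithmic factors and a factor $e^{O(k/\log k)}$.

*Key words and phrases*: multiarmed bandit, adaptive control, selfoptimizing strategies, minimax lower bound.

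**1. Introduction.** We consider $N\ge1$ arms with state space $\mathbb R^d$, all starting from $0$, and a finite set $U$ of $A\ge2$ control values. At each time one arm is played and the others rest. If arm $j$ is played in state $x$ with control $v$, a Borel cost $c(x,v)\in[0,1]$ is paid and the arm moves to

$$x'=f(x,v,\theta^j)+w,\qquad |f|\le B.\tag{1.1}$$

Here $w$ is a fresh standard Gaussian vector, $f$ is continuous, $|\cdot|$ is the Euclidean norm, and $\theta^j$ is an unknown point of a compact set $\Theta$. States are observed and strategies may be randomized. This is Example 1 of Drabik [3], with finite $U$ and identity noise matrix.

For a Borel function $u:\mathbb R^d\to U$ let $J^\theta(u)$ be its long run average cost, and let $\lambda(\theta)=\inf_uJ^\theta(u)$. As in [3] and [14], we are given a family $\vartheta$ of at most $r$ control functions such that

$$\min_{u\in\vartheta}J^\theta(u)\le\lambda(\theta)+\varepsilon\qquad\text{for all }\theta\in\Theta.\tag{1.2}$$

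The value $\varepsilon=0$ is allowed. We call $(d,\Theta,f,c,\vartheta)$ a *model*. Put

$$\lambda^*=\min_j\lambda(\theta^j),\qquad J^*=\min_j\min_{u\in\vartheta}J^{\theta^j}(u)\le\lambda^*+\varepsilon .$$

The two strategies with forcing in [3] test each of the $Nr$ pairs of an arm and a function separately. Their limiting costs are at most $\lambda^*+3\varepsilon$ and exactly $J^*$, respectively (Theorems 2.1 and 3.1 there). No rate is given. Our aim is to find how fast these levels can be approached.

Let $\bar J[a,b)$ be the average cost over the times $a,\dots,b-1$. Fix a learning time $T$, and write $n=T/N$ and $\ell=\log n$. Throughout, $n\ge n_0$. The number $n_0$ and the positive constants $C,C_0,C_1,c_0$ depend only on $A$ and $B$, and $C$ may change from line to line. We shall construct a strategy, depending on $T$ and $\varepsilon$, for which

$$E\bar J[T,2T)\le\lambda^*+\Big(1+\frac1\ell\Big)\varepsilon+\ell^9\sqrt{\frac{\log(2Nr)}n}.\tag{1.3}$$

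The term $\varepsilon/\ell$ cannot be removed. To measure the price of removing it, define

$$\mathcal R=\sup_{\text{models}}\ \inf_{\text{strategies}}\ \sup_{\theta^1,\dots,\theta^N}\big(E\bar J[T,2T)-J^*\big),$$

and let $k_*$ be the largest integer with $k_*^{k_*}\le\max(4,\varepsilon^2n)$. Our main result, Theorem 6.1, says that for $r\ge A^5$ and $0\le\varepsilon\le\varepsilon_0:=\min(B,1)^2/160$,

$$e^{-Ck_*/\log k_*}\le\frac{\mathcal R}{\sqrt{\min(r,A^{k_*})/n}}\le e^{Ck_*/\log k_*}\,\ell^9\sqrt{\log(2Nr)}.\tag{1.4}$$

Thus separate testing is essentially optimal up to $r=A^{k_*}$, and further functions cost only a logarithm. For instance, let $r=\lceil n\rceil$, $N\le n$ and $\varepsilon=\varepsilon_0n^{-\beta}$ with $0\le\beta<1/2$. Then

$$\mathcal R=n^{-1/2}\exp\Big\{\Big(\big(\tfrac12-\beta\big)\log A+o(1)\Big)\frac{\log n}{\log\log n}\Big\}.$$

The lower bounds hold for $\bar J[0,T)$ as well. The upper bounds concern only the cost after learning.

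The choice among finitely many control laws was studied in [6] for parametric models, and in [2] with bounds polynomial in $r$. Importance weighting of trajectories [9] gives logarithmic dependence on $r$. Truncating the weights by ergodicity, as Hu and Wager [7] do for the evaluation of one policy, gives an exponent of $n$ strictly smaller than $1/2$.

The closest results concern a finite horizon $H$. Sekhari et al. [13] treat transition operators of finite rank. Krishnamurthy, Li and Sekhari [10] and Li [11] allow resets to a distribution with respect to which the transition densities are bounded. Then $e^{\Omega(H)}$ samples may be needed [10], and the order is $e^{\Theta(\sqrt H)}$ if the family contains an optimal policy [11]. In (1.1) the rank may be infinite and the density ratios unbounded. Moreover, there are no resets, and (1.2) controls a function only under its own invariant measure.

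We borrow several ideas. Extrapolation through a characteristic polynomial, and a combination lock hidden in a large state space, come from [13]. Covering pieces of trajectories by a few policies appears in [8] and [12]. Short random exploration followed by a learned policy is used in [11]. The change of measure in the lower bound follows [1].

Section 2 contains an extrapolation formula. In Section 3 we show how to pass from one nearly optimal function to another at small cost. The strategy is constructed in Section 4 and the example in Section 5. Section 6 combines them.

We write $P_u$ for the transition operator under $u$, $c_u(x)=c(x,u(x))$, $\mu$ for the standard Gaussian measure on $\mathbb R^d$, and $\Phi$ for the normal distribution function. The parameter $\theta$ is omitted when it is fixed. The first lemma needs only measurability of $f$.

LEMMA 1.1. *Let $\gamma=2\Phi(B)-1$. Each $P_u$ has an invariant measure $\pi_u$, and $P_u^t(x,\cdot)$ is within $\gamma^t$ of $\pi_u$ in total variation. There is a Borel function $h$ with $|h|\le C$ such that*

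$$g(x,v):=c(x,v)+Eh(f(x,v,\theta)+w)-h(x)-\lambda$$

*satisfies $0\le g\le C$. Moreover, $J(u)-\lambda=\pi_ug_u$, where $g_u(x)=g(x,u(x))$.*

Proof. Any two transition laws are at total variation distance at most $\gamma$. This gives the first assertion. It also makes the Bellman operator a $\gamma$-contraction in the oscillation seminorm. Its fixed point modulo constants gives $h$ and a number $\lambda$ with $\min_vg(x,v)=0$. Integration gives $J(u)-\lambda=\pi_ug_u$, and hence $\lambda=\inf_uJ(u)$. ■

**2. Extrapolation of stationary means.** Fix $u$, a probability measure $\nu$ and a Borel function $\varphi$ with $|\varphi|\le1$. Put

$$a_t=\nu P_u^t\varphi,\qquad F(z)=(1-z)\sum_{t\ge0}a_tz^t.$$

We shall recover $\pi_u\varphi$ from $a_0,\dots,a_{k-1}$ with an error much smaller than $\gamma^k$.

We use the classical inequalities of Schur and Carleman ([4], Section XI.6). If an operator $K$ has Hilbert–Schmidt norm at most $M$ and eigenvalues $\alpha_i$, then $\sum|\alpha_i|^2\le M^2$. The function $\Delta(z)=\prod_i(1-z\alpha_i)e^{z\alpha_i}$ is entire, and

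$$|\Delta(z)|\le e^{M^2|z|^2/2},\qquad\|\Delta(z)(I-zK)^{-1}\|\le e^{(1+M^2|z|^2)/2},\tag{2.1}$$

the latter wherever $\Delta(z)\ne0$.

LEMMA 2.1. *There are entire functions $D,G$ with $G=DF$ near $0$ and $G(1)=\pi_u\varphi$, whose Taylor coefficients are real and satisfy*

$$\sum_tD_t=1,\qquad|D_t|,|G_t|\le C^{t+1}/\sqrt{t!}.\tag{2.2}$$

Proof. Every transition law, and hence also $\pi_u$, has a density of norm at most $e^{B^2/2}$ in $L^2(\mu)$. Let $K\psi=P_u\psi-\pi_u\psi$ and $M=2e^{B^2/2}$. Then $K$ has Hilbert–Schmidt norm at most $M$ on $L^2(\mu)$. It also maps $L^2(\mu)$ into the bounded functions with norm at most $M$.

An eigenfunction with nonzero eigenvalue is therefore bounded, so $|\alpha_i|\le\gamma$ by Lemma 1.1. Consequently, $|\Delta(1)|\ge\exp(-M^2/(2(1-\gamma)))$.

With $\bar\varphi=\varphi-\pi_u\varphi$ we have $a_t=\pi_u\varphi+\nu K^t\bar\varphi$. Hence near $0$,

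$$F(z)=\pi_u\varphi+(1-z)\,\nu\big(\bar\varphi+zK(I-zK)^{-1}\bar\varphi\big).$$

Put $D=\Delta/\Delta(1)$ and $G=DF$. By (2.1) the singularities of $G$ are removable and $|D|,|G|\le e^{C(1+|z|^2)}$. Clearly $G(1)=\pi_u\varphi$. Cauchy's estimate on $|z|=\max(1,\sqrt t)$ gives (2.2). The coefficients are real because $K$ is real. ■

PROPOSITION 2.1. *For each $k\ge1$ there is a Borel map $\mathcal E_k:\mathbb R^k\to\mathbb R$, depending only on $k$ and $B$, such that for every $\hat a\in\mathbb R^k$,*

$$|\mathcal E_k(\hat a)-\pi_u\varphi|\le C\sum_{t<k}|\hat a_t-a_t|+C_0^kk^{-k/2}.$$

Proof. For a power series let $\|\cdot\|_k$ be the sum of the absolute values of its first $k$ coefficients. This seminorm is submultiplicative. Put $\hat F=(1-z)\sum_{t<k}\hat a_tz^t$. The pairs of real sequences satisfying (2.2) form a compact set. Choose in it, in a Borel way, a pair $(\hat D,\hat G)$ minimizing $\|\hat G-\hat D\hat F\|_k$. Define $\mathcal E_k(\hat a)=\hat G(1)$.

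The function $Q=D\hat G-\hat DG$ satisfies $Q(1)=\mathcal E_k(\hat a)-\pi_u\varphi$ and

$$Q=D(\hat G-\hat D\hat F)+D\hat D(\hat F-F).$$

By minimality, $\|\hat G-\hat D\hat F\|_k\le\|D(F-\hat F)\|_k$. Therefore $\|Q\|_k\le C\sum_{t<k}|\hat a_t-a_t|$. Finally, (2.2) gives $|Q_t|\le2^{t+1}C^{t+2}/\sqrt{t!}$, so that $\sum_{t\ge k}|Q_t|\le C_0^kk^{-k/2}$. ■

**3. Changing the control function at small cost.** The error in Proposition 2.1 scales with the size of $\varphi$. We shall use near optimality to replace $c_u$ by an almost constant function with the same stationary mean. Put

$$m=\lceil\log_2\log\ell\rceil .$$

Note that $e^{Cm}=o(\ell)$ for every fixed $C$.

LEMMA 3.1. *For every $u$ we have $\sup_xP_u^mg_u(x)\le C\,(J(u)-\lambda+1/n)$.*

Proof. We iterate the Gaussian case of Wang's Harnack inequality [15]. Let $e^{-a}\le\varphi\le1$ with $a\ge1$, and let $|y|,|y'|\le B$. Hölder's inequality, applied to the Gaussian likelihood ratio, gives for $0<s\le1$

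$$E\varphi(y'+w)\le\big(E\varphi(y+w)\big)^{1-s}e^{2B^2/s}\le e^{sa+2B^2/s}\,E\varphi(y+w).$$

Take $s=a^{-1/2}$. We see that if $\log\varphi$ has oscillation at most $a$, then $\log P_u\varphi$ has oscillation at most $(1+2B^2)\sqrt a$. After $m$ steps the oscillation is at most $(1+2B^2)^2a^{2^{-m}}$.

For $\varphi=g_u+1/n$ we may take $a=2\ell$, and then $a^{2^{-m}}\le e^2$. Thus $\sup P_u^m\varphi\le C\inf P_u^m\varphi\le C\pi_u\varphi$. ■

LEMMA 3.2. *Let $S\subset\vartheta$, $l\ge1$ and $0<p<1$. There is $S'\subset S$ with at most $A^l/p$ elements such that, for every $u\in S$,*

$$\mu^l\{(x_1,\dots,x_l):\text{no }u'\in S'\text{ agrees with }u\text{ at all of }x_1,\dots,x_l\}\le p.$$

Proof. Start from the empty set, and add a function violating the inequality as long as there is one. Each addition raises by more than $p$ the $\mu^l$-mean number of distinct words $(u'(x_1),\dots,u'(x_l))$, $u'\in S'$. This number never exceeds $A^l$. ■

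Fix a nonempty $S\subset\vartheta$. The following construction does not depend on $\theta$.

Apply Lemma 3.2 with $l=1$ and $p=1/2$. We obtain at most $2A$ functions, called *centres*. Each $u\in S$ agrees with some centre on a set of $\mu$-measure at least $1/(4A)$. Assign one such centre to each $u$. This divides $S$ into classes.

Within each class apply Lemma 3.2 with $l=m$ and $p=e^{-mB^2}(4A^{m+1})^{-2}$. Call the selected functions the *relays* of that class. Their total number $q$ is at most $e^{Cm}$.

Put $L=3(m+1)\lceil\ell^2\rceil$, and divide $L$ steps into blocks of length $m+1$. A block *fits* a function $u'$ if its last $m$ controls are those which $u'$ prescribes at the corresponding states. The *exit strategy* of $u\in S$ lasts $L$ steps and is defined as follows.

1. Use $u$ until the end of the first block which fits a relay of its class.
2. Use the first such relay until the end of the first later block which fits the centre of the class.
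3. Use the centre for the remaining time.

If no block in step 1 fits a relay, we say that $u$ is left at the end of the last block, for the first relay of its class.

LEMMA 3.3. *Given the past, a block in step 1 fits no relay of the class with probability at most $1/(4A^{m+1})$. A block in step 2 fits the centre with probability at least $1/\ell$.*

Proof. Given the first state of a block, its other $m$ states have a density $Z$ with respect to $\mu^m$. Integrating one state at a time, we find that $\int Z^2d\mu^m$ and $\int Z^{-1}d\mu^m$ are at most $e^{mB^2}$. By the Schwarz inequality, every event $\Gamma$ concerning these states satisfies

$$e^{-mB^2}\mu^m(\Gamma)^2\le P(\Gamma)\le e^{mB^2/2}\mu^m(\Gamma)^{1/2}.$$

The first assertion follows from the choice of $p$. The second follows from $e^{-mB^2}(4A)^{-2m}\ge1/\ell$. ■

Let $V_u(x)$ be the expected total cost of the exit strategy of $u$ started at $x$, and put

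$$\psi_u=c_u+P_uV_u-V_u.$$

By invariance, $\pi_u\psi_u=J(u)$.

PROPOSITION 3.1. *Suppose that $\delta\ge1/n$ and $J(u')\le\lambda+\delta$ for all $u'\in S$. Then $\sup_x|\psi_u(x)-\lambda|\le\ell^3\delta$ for all $u\in S$.*

Proof. By the definition of $g$,

$$V_u(x)=L\lambda+h(x)-E_xh(x_L)+\sum_{t<L}E_xg(x_t,v_t).$$

By Lemma 3.3, with probability at least $1-2/n$ the centre $u_0$ is in use from time $2L/3$ on. Hence $|E_xh(x_L)-\pi_{u_0}h|\le C/n$.

For $t<m$ we have $E_xg(x_t,v_t)=P_u^tg_u(x)$. For $t\ge m$, the controls $v_{t-m},\dots,v_t$ all agree with the function in use at time $t$. This function is one of at most $q+2$ fixed members $u'$ of $S$. Since $g\ge0$, Lemma 3.1 yields

$$0\le E_xg(x_t,v_t)\le\sum_{u'}E_x\Big[g_{u'}(x_t)\prod_{s=t-m}^{t-1}1\{v_s=u'(x_s)\}\Big]\le\sum_{u'}\sup P_{u'}^mg_{u'}\le Cq\delta.$$

Thus $V_u=\text{const}+h+\sum_{t<m}P_u^tg_u+R$ with $|R|\le CLq\delta$. As $c_u+P_uh-h=\lambda+g_u$, we obtain

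$$\psi_u=\lambda+P_u^mg_u+P_uR-R.$$

It remains to use Lemma 3.1 and $Lq=o(\ell^3)$. ■

**4. Strategy with forcing and elimination.** Fix an integer $1\le k\le\ell$ such that

$$\omega_k:=2\ell^3C_0^kk^{-k/2}\le1/8.\tag{4.1}$$

Put

$$s=\ell^8\sqrt{A^k\log(2Nr)/n},\qquad\delta_1=1,\qquad\delta_{i+1}=\varepsilon+4s+\delta_i/2.$$

Each arm is treated separately, in $Z=\lceil\log_2n\rceil$ stages. Stage $i$ begins with a set $S\subset\vartheta$, equal to $\vartheta$ for $i=1$, and uses the exit strategies of this set. It consists of $b=\lfloor n/(Z(k+L))\rfloor\ge n/\ell^4$ episodes of length $k+L$. All stages of all arms therefore take at most $T$ steps.

*A. An episode.* Draw independently a uniform $t\in\{0,\dots,k\}$, an integer $l\ge1$ with probability $2^{-l}$, and a uniform relay $u'$. Use independent uniform controls for the first $t+l(m+1)$ steps, or until the episode ends. Continue until step $t+L$ according to steps 2 and 3 of the exit strategy, with the relay $u'$. Any remaining controls are arbitrary.

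For $u\in S$ and $0\le t'\le k$, consider the event that

- $t=t'$ and $l(m+1)\le L$;
- the first $t+l(m+1)$ controls agree with $u$;
- on the observed states, the exit strategy of $u$ started at step $t$ leaves $u$ at the end of block $l$, for the relay $u'$.

On this event let $X_{u,t'}$ be the sum of the first $t+L$ costs, multiplied by $(k+1)q2^lA^{t+l(m+1)}$. Otherwise let $X_{u,t'}=0$.

*B. The estimates.* Put $\sigma^2=\ell^8A^k$ and $x_*=\log(2(k+1)rNZn)$. Let $\hat Y_{u,t}$ be the mean of $\min(X_{u,t},\sigma\sqrt{b/x_*})$ over the episodes of the stage. For $t<k$ put $\hat a_t=\hat Y_{u,t+1}-\hat Y_{u,t}$, and define

$$\hat J(u)=\hat a_0+2\ell^3\delta_i\;\mathcal E_k\Big(\Big(\frac{\hat a_t-\hat a_0}{2\ell^3\delta_i}\Big)_{t<k}\Big).$$

*C. The decisions.* For the next stage retain those $u\in S$ for which

$$\hat J(u)\le\min_S\hat J+2(s+\omega_k\delta_i).$$

After all arms have been treated, choose the arm and function with the least estimate in stage $Z$, and use them from then on.

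LEMMA 4.1. *With probability at least $1-1/n$ the following holds for all arms and stages. If $J(u)\le\lambda+\delta_i$ for all $u\in S$, then $|\hat J(u)-J(u)|\le s+\omega_k\delta_i$ for all $u\in S$.*

Proof. The multiplier in $X_{u,t}$ is the inverse probability of the random choices required in its definition. Hence, given the past and the initial state $x$ of the episode, the mean of $X_{u,t}$ is the expected cost of $t$ steps of $u$ followed by its exit strategy. This is

$$Y_{u,t}(x)=\sum_{t'<t}P_u^{t'}c_u(x)+P_u^tV_u(x).$$

By Lemma 3.3, the conditional second moment of $X_{u,t}$ is at most

$$(k+L)^2(k+1)qA^k\sum_{l\ge1}(2A^{m+1})^l(4A^{m+1})^{1-l}\le\sigma^2.$$

The truncation therefore changes the conditional mean by at most $\sigma\sqrt{x_*/b}$.

We use Freedman's inequality [5]. The mean of $b$ martingale differences, bounded by $M$ and with conditional variances at most $\sigma^2$, exceeds $\sqrt{2\sigma^2x_*/b}+Mx_*/b$ in absolute value with probability at most $2e^{-x_*}$. Let $\nu$ be the empirical law of the initial states of the episodes. With probability at least $1-1/n$ we get, for all arms, stages, $u$ and $t$,

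$$|\hat Y_{u,t}-\nu Y_{u,t}|\le4\sigma\sqrt{x_*/b}\le8\ell^{-3/2}s.$$

Now $Y_{u,t+1}-Y_{u,t}=P_u^t\psi_u$. By Proposition 3.1, the function $\varphi=(\psi_u-\nu\psi_u)/(2\ell^3\delta_i)$ is bounded by $1$. Proposition 2.1 holds for every $\nu$, hence also for the random one. It gives

$$|\hat J(u)-J(u)|\le Ck\ell^{-3/2}s+\omega_k\delta_i\le s+\omega_k\delta_i.\quad■$$

THEOREM 4.1. *For every model, every $\varepsilon\ge0$ satisfying (1.2), and every $k\le\ell$ satisfying (4.1), the above strategy gives*

$$E\bar J[T,2T)\le J^*+4\omega_k\varepsilon+6\ell^8\sqrt{A^k\log(2Nr)/n}.$$

Proof. Work on the event of Lemma 4.1. We claim that at stage $i$ the set $S$ contains a best function of $\vartheta$ for its arm, and that $J\le\lambda+\delta_i$ on $S$. This is clear for $i=1$. If it holds at stage $i$, then a best function is retained. By (1.2), every retained function satisfies

$$J(u)\le\lambda+\varepsilon+4(s+\omega_k\delta_i)\le\lambda+\delta_{i+1},$$

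which proves the claim.

Since $\delta_Z\le2\varepsilon+8s+2/n$, the chosen pair has stationary cost at most

$$J^*+2(s+\omega_k\delta_Z)\le J^*+4\omega_k\varepsilon+5s.$$

The exceptional event and the convergence to the invariant measure add at most $C/n\le s$. ■

COROLLARY 4.1. *There is a strategy satisfying (1.3).*

Proof. Let $k_1=\lceil\log_A\ell\rceil$. For large $n$ we have $\omega_k\le1/(4\ell)$ for all $k\ge k_1$, and $A^{k_1}\le A\ell$. Apply Theorem 4.1 with $k=k_1$. ■

**5. An example.** Decreasing $B$ if necessary, we assume in this section that $B\le1$. Let $k$ and $\varepsilon$ satisfy

$$k\ge5,\qquad\varepsilon\le B^2/160,\qquad\varepsilon^2n\ge(16Ak/B^2)^k.\tag{5.1}$$

In the example a sign is passed through $k$ hidden coordinates, and it survives only if the correct control is used $k$ times in a row. The coordinates share the drift budget $B$, which accounts for the factor $k^{-k/2}$.

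Put $H=2T$, $d_0=H^{14}$ and $U=\mathbb Z_A$. A state is

$$x=(\zeta,y,X_1,\dots,X_k)\in\mathbb R^k\times\mathbb R\times(\mathbb R^{d_0})^k,$$

so $d\le H^{15}$. The cost is $c=1\{y<0\}$.

Divide the line into $A$ intervals of equal Gaussian measure, labelled by $\mathbb Z_A$. The labels of the coordinates of $\zeta$ form a vector $z(x)\in\mathbb Z_A^k$. The family $\vartheta$ consists of the $A^k$ functions

$$u_i(x)=\langle i,z(x)\rangle\bmod A,\qquad i\in\mathbb Z_A^k.$$

A parameter is $\theta=(\chi,i,e_1,\dots,e_k)$, where $\chi\in\{0,1\}$, $i\in\mathbb Z_A^k$, and the $e_p$ are unit vectors in $\mathbb R^{d_0}$. An arm is *active* if $\chi=1$. Put $\xi_p=\langle e_p,X_p\rangle$ for $1\le p\le k$, and $\xi_0=1$. The components of the drift are

$$f_\zeta=0,\qquad f_y=\tau\operatorname{sgn}\xi_k,\qquad f_{X_p}=\chi\,1\{v=u_i(x)\}\,\sigma_p\operatorname{sgn}(\xi_{p-1})\,e_p.\tag{5.2}$$

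Let $\Gamma\subset\mathbb R^{2k}$ be the union of the $kA$ hyperplanes on which some $\xi_p$ vanishes or some coordinate of $\zeta$ is a division point. If $(\zeta,\xi)\in\Gamma$, in particular at the initial state, we put $f=0$ instead. The drift will be made continuous at the end.

Let $\rho(a)=2\Phi(a)-1$. Then $a/2\le\rho(a)\le a$ on $[0,1/2]$. Take $\sigma_k=B/2$ and $\sigma_p=B/(2\sqrt k)$ for $1<p<k$. Choose $\sigma_1\in[0,B/(2\sqrt k)]$ so that

$$\eta:=\prod_{p=1}^k\rho(\sigma_p)=\frac{B}{2560\,\varepsilon}\sqrt{\frac{A^{k-1}}n}.\tag{5.3}$$

This is possible because, by (5.1), the right side is at most $(B/(4\sqrt k))^k$. The number $\tau\in[0,B/2]$ is chosen in Lemma 5.2. In all cases $|f|\le B$.

Call a strategy *blind* if it observes only the components $\zeta$ and $y$. Number the states and controls of each arm by its own clock, so that its $t$th play produces $x_t$. Put

$$W_t^{j,i}=1\{t\ge k+2\text{ and }v_s^j=u_i(x_s^j)\text{ for }t-k-1\le s\le t-2\}.$$

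LEMMA 5.1. *Let arm $j$ have parameter $(\chi,i,e)$, and let the strategy be blind. For $t\ge2$, given the observations and decisions preceding the outcome of the $t$th play of this arm, the mean of $\operatorname{sgn}\xi_k(x_{t-1}^j)$ is $\chi\eta W_t^{j,i}$.*

Proof. By (5.2), the variables $\xi_1(x_{t-k}),\xi_2(x_{t-k+1}),\dots,\xi_k(x_{t-1})$ form a chain. Its noises influence no observation before $y_t$, so they are independent of the conditioning variables. At step $p$ the mean sign is multiplied by $\chi\rho(\sigma_p)$ if the control agrees with $u_i$, and by $0$ otherwise. If $t\le k+1$, the chain starts from a coordinate of $x_1$, which is symmetric. ■

LEMMA 5.2. *For an inactive arm, $J(u)=1/2$ for all $u$. For an active arm,*

$$\min_{u\in\vartheta}J(u)=\tfrac12-\tfrac12\rho(\tau)\eta.$$

*There is $\tau\le B/2$ with $\varepsilon\le\tau\le80\varepsilon/B$ such that $\min_\vartheta J-\lambda=\varepsilon-2/n$ for every active arm.*

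Proof. For every $u$ we have $J(u)=\frac12-\frac12\rho(\tau)\pi_u(\operatorname{sgn}\xi_k)$. For an inactive arm $\xi_k$ is pure noise. The functions in $\vartheta$ are blind, so Lemma 5.1 gives the formula for an active arm.

Consider the function which agrees with $u_i$ exactly when $\xi_{k-1}>0$. For this function,

$$\pi_u(\operatorname{sgn}\xi_k)\ge\rho(\sigma_k)\Phi(-1/2)\ge0.3\,\rho(\sigma_k),$$

whereas $\eta\le\rho(\sigma_k)/16$. Hence

$$B\tau/80\le\min_\vartheta J-\lambda\le\tau/2.$$

The middle term does not depend on $(i,e)$, as is seen by rotating the blocks $X_p$ and relabelling the controls. By Lemma 1.1 and a coupling of finitely many steps, $J(u)$ is continuous in $\tau$, uniformly in $u$. Since $\varepsilon/2\le\varepsilon-2/n\le B^2/160$, the intermediate value theorem gives the required $\tau$. ■

Fix this $\tau$ and an interval $\mathcal I$ of $T$ consecutive times in $[0,H)$. Write $\bar J$ for the average cost over $\mathcal I$. Under *hypothesis $(j,i)$*, arm $j$ is active with index $i$ and the other arms are inactive. Under *hypothesis $0$*, all arms are inactive.

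LEMMA 5.3. *For every blind strategy there is a pair $(j,i)$ such that*

$$E_{j,i}\bar J\ge\tfrac12-\tfrac18\rho(\tau)\eta-1/n.$$

Proof. Let $T_j$ be the number of plays of arm $j$ before time $H$, and put $S_{j,i}=\sum_{t\le T_j}W_t^{j,i}$.

Whatever the controls, $\sum_iW_t^{j,i}$ is at most the number of solutions $i$ of the homogeneous system

$$\langle i,z(x_s^j)\rangle=0,\qquad t-k-1\le s\le t-2.$$

The vectors $z(x_s^j)$, $s\ge1$, are independent and uniform. An element $i$ of order $o$ solves the system with probability $o^{-k}$, and there are at most $o^k$ such elements. The mean number of solutions is therefore at most $A$.

The event $\{T_j\ge t-k-1\}$ contains $\{T_j\ge t\}$ and is independent of these $k$ vectors. Summing over $t\ge k+2$ and over $j$, we get $\sum_{j,i}E_0S_{j,i}\le AH$. So for some pair,

$$E_0S_{j,i}\le2n/A^{k-1}\le H/16.$$

Under hypothesis $0$, the conditional law of $y_t^j$, $t\ge2$, is the equal mixture of the normal laws with means $\pm\tau$ and variance $1$. By Lemma 5.1, under $(j,i)$ it has density $1+\eta W_t^{j,i}\tanh(\tau y)$ with respect to that mixture. All other conditional laws coincide. When $W_t^{j,i}=1$, the relative entropy of one step is

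$$-\tfrac12E_0\log\big(1-\eta^2\tanh^2(\tau y)\big)\le2\eta^2\tau^2.$$

By the chain rule, Pinsker's inequality and (5.3), the total variation distance between the two laws of the observations is at most

$$\eta\tau\sqrt{2n/A^{k-1}}\le1/16.$$

Since $S_{j,i}\le H$, it follows that $E_{j,i}S_{j,i}\le H/8=T/4$.

The state produced by a play has conditional mean cost $\frac12-\frac12\rho(\tau)\eta W_t^{j,i}$ on arm $j$, and $\frac12$ on the other arms. The total cost paid during $\mathcal I$ differs from the total cost of the states produced during $\mathcal I$ by at most $1$ per arm. This proves the lemma. ■

LEMMA 5.4. *Draw the vectors $e_p$ of all arms independently and uniformly. For every strategy there is a blind strategy whose expected value of $\bar J$ differs from that of the original by at most $2/n$, under each hypothesis.*

Proof. We first define a reference law $Q$. Give each arm a list of $H$ independent standard Gaussian states, independent of the directions, and let the strategy read a new state from the list whenever it plays that arm. Let $Q$ be the joint law of the lists, their projections $\xi_p$, and the randomization of the strategy.

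The true law is $P=\Lambda Q$, where $\Lambda$ is the product, over the first $H$ plays, of $\exp(\langle f,x'\rangle-|f|^2/2)$. By (5.2), $\Lambda$ depends on the directions only through the projections.

Define $Q'$ in the same way, but replace the projections by fresh independent standard Gaussian variables. Put $P'=\Lambda Q'$. Under $P'$ the variables $(\zeta,y,\xi)$ obey the dynamics given by (5.2), while the blocks $X_p$ shown to the strategy are independent noise. Thus $P'$ is generated by a randomized blind strategy, which is the same for all hypotheses. It remains to compare $P$ and $P'$.

Fix an arm and an index $p$. Let $\Sigma$ be the Gram matrix of the $H$ vectors $X_p$ in its list, and let $\xi\in\mathbb R^H$ be the vector of their projections. Under $Q$, given the list, $\xi$ is distributed as $\Sigma^{1/2}$ times the first $H$ coordinates of a uniform unit vector in $\mathbb R^{d_0}$. Hence $dP/dP'=dQ/dQ'$ is a product of $Nk$ factors of the form

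$$\Psi=\prod_{l=1}^{H/2}(d_0-2l)\cdot(\det\Sigma)^{-1/2}\,\big(1-\xi^{\mathsf T}\Sigma^{-1}\xi\big)_+^{(d_0-H-2)/2}\,e^{|\xi|^2/2}.$$

Under $P'$ we have $E|\xi|^2\le2H$, and the mean squared Hilbert–Schmidt norm of $\Sigma/d_0-I$ is $H(H+1)/d_0$. Put $a=H^{-5}$. Outside an event of probability at most $4H^{-2}$, we have $|\xi|^2\le H^3$ and all eigenvalues of $\Sigma/d_0$ lie in $[1-a,1+a]$. Using $\log(1-s)\ge-s/(1-s)$, we then get

$$\log\Psi\ge\frac H2\log\frac{1-a}{1+a}-\frac{|\xi|^2}{2(1-2a)}+\frac{|\xi|^2}2\ge-2a(H+H^3)\ge-4H^{-2}.$$

By (5.1), $k\le n$, so $Nk\le T$. The total variation distance is therefore

$$E_{P'}(1-dP/dP')_+\le8NkH^{-2}\le2/n.\quad■$$

THEOREM 5.1. *Assume (5.1). There is a model with $d\le(2T)^{15}$ and $A^k$ control functions, satisfying (1.2), with the following property. For every strategy and every interval of $T$ consecutive times in $[0,2T)$, there are parameters for which the average cost $\bar J$ over this interval satisfies*

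$$E\bar J\ge\lambda^*+\varepsilon+c_0\sqrt{A^k/n}.$$

Proof. By Lemmas 5.3 and 5.4, some hypothesis $(j,i)$ and some fixed directions give

$$E\bar J\ge\tfrac12-\tfrac18\rho(\tau)\eta-3/n.$$

By Lemma 5.2, $\lambda^*+\varepsilon\le\frac12-\frac12\rho(\tau)\eta+2/n$.

Now multiply $f$ by $\min(1,\operatorname{dist}((\zeta,\xi),\Gamma)/\delta)$. The new drift is continuous in $(x,\theta)$ and vanishes at $0$. Driven by the same noises, the old and new processes agree until a newly produced state has $(\zeta,\xi)$ within $\delta$ of $\Gamma$. At each step this has probability at most $kA\delta$.

Hence $E\bar J$ changes by at most $HkA\delta$, and every $J^\theta(u)$ changes by at most $\inf_t(2\gamma^t+tkA\delta)$. Choose $\delta$ so that both bounds are at most $1/n$. This choice does not depend on the strategy or the parameters. By Lemma 5.2 the new model satisfies (1.2), and in it

$$E\bar J-\lambda^*-\varepsilon\ge\tfrac38\rho(\tau)\eta-7/n.$$

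Since $\rho(\tau)\ge\varepsilon/2$, the assertion follows from (5.3). ■

**6. The minimax rate.** We now combine the two bounds.

THEOREM 6.1. *Let $n\ge n_0$, $r\ge A^5$ and $0\le\varepsilon\le\varepsilon_0$. Then (1.4) holds. If moreover $\varepsilon^2n\ge C$, it also holds with $\lambda^*+\varepsilon$ in place of $J^*$ in the definition of $\mathcal R$. In both cases the lower bound remains true with $\bar J[0,T)$ in place of $\bar J[T,2T)$.*

Proof. Put $k_\pm=k_*\pm\lceil C_1k_*/\log k_*\rceil$ with $C_1$ large.

*Upper bound.* Take $k=\max(k_+,k_1)$, with $k_1$ as in Corollary 4.1. Then $k\le\ell$, condition (4.1) holds, and

$$C_0^kk^{-k/2}\le(k_*+1)^{-(k_*+1)/2}.$$

By the definition of $k_*$, this gives $\omega_k\varepsilon\le2\ell^3/\sqrt n$. Theorem 4.1 now yields the upper bound in (1.4) for $r\ge A^{k_*}$.

If $r<A^{k_*}$, play each of the at most $Nr$ pairs for $\lfloor n/r\rfloor$ consecutive steps and choose the one with the least average cost. The bounded function $\sum_{t\ge0}(P_u^tc_u-J(u))$ solves the Poisson equation. Hence the centred total cost of each pair is a martingale with bounded increments plus a bounded term. Azuma's inequality gives an expected excess of at most $C\sqrt{r\log(2Nr)/n}$.

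Since $J^*\le\lambda^*+\varepsilon$, these bounds hold for both benchmarks.

*Lower bound.* We may assume $B\le1$. If $k_*$ exceeds a suitable constant, put $k=\min(k_-,\lfloor\log_Ar\rfloor)$. Then $k\ge5$ and

$$(16Ak/B^2)^k\le(16A/B^2)^{k_*}e^{-C_1k_*}k_*^{k_*}\le\varepsilon^2n.$$

Theorem 5.1 applies, and $A^k\ge\min(A^{k_-},r/A)$. This proves the lower bound for both benchmarks.

For bounded $k_*$ it suffices to prove that the excess over $J^*$ is at least a constant times $n^{-1/2}$, which is classical [1]. Take $d=1$, $c=1\{x<0\}$ and $f=\chi a\,1\{v=i\}$, where $a=1/(2\sqrt n)$ and $\theta=(\chi,i)\in\{0,1\}\times U$. The constant functions satisfy (1.2) with $\varepsilon=0$.

By Pinsker's inequality, the total variation distance between hypotheses $0$ and $(j,i)$, averaged over the $NA$ pairs, is at most $\sqrt{a^2n/(2A)}\le1/4$. So under some hypothesis $(j,i)$, that pair is used for at most $3/4$ of the given interval in expectation. The excess is then at least $(\Phi(a)-1/2)/4-1/n$. ■

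Remark 6.1. The example of Section 5 needs a dimension growing with $T$, and we make no claim that the lower bound holds for fixed $d$. The strategy of Section 4 pays a constant cost per step while it learns. Whether the upper bound in (1.4) can also be attained for $\bar J[0,T)$ is left open.
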